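# The Dimension Limit of Metric Learning via Cross-Validation

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how many predictors the cross-validation metric learning method of Dai, Chen, Li and Lin can tolerate at large ranks. We consider a multiple-index model with Gaussian predictors and errors, and minimize the leave-one-out error of the Gaussian-kernel smoother over all metrics of rank at most $r$, with no bound on their size. For $n$ observations and $p$ predictors, let $\Gamma=pr\log\{(p/r)\log n\}$. If $\Gamma/n\to0$ and $r$ is at least the structural dimension, the minimal error tends to the noise variance and the leave-one-out fitted values are consistent. If $r/\log n\to\infty$, this condition is also necessary, and the minimal error tends to zero exactly when $\Gamma/n\to\infty$. For unrestricted metrics, the critical number of predictors is therefore of order $(n/\log\log n)^{1/2}$. The factor $\log n$ given by parameter counting can be reduced to $\log\log n$, and no further.

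*Key words and phrases:* Cross-validation; Mahalanobis metric; Multiple-index model; Overfitting.

## 1. Introduction

Nearest-neighbor and kernel methods need a distance between inputs, and a popular way to choose one is to minimize a leave-one-out error over Mahalanobis distances
$$d_{\mathbf M}(\mathbf x,\mathbf x')=\{(\mathbf x-\mathbf x')^\top\mathbf M(\mathbf x-\mathbf x')\}^{1/2}.$$
Goldberger et al. (2005) did so for classification, and Weinberger and Tesauro (2007) for regression. For a fixed $\mathbf M$, leaving an observation out prevents it from predicting itself. Once $\mathbf M$ is optimized, that protection lasts only while the family of metrics is small relative to the sample.

We study this limit in the multiple-index model
$$Y=g(\mathbf L_0^\top\mathbf X)+\epsilon,\tag{1.1}$$
where $\mathbf X\in\mathbb R^p$ and $\mathbf L_0$ has $r_0$ orthonormal columns. Extending Härdle et al. (1993), Dai et al. (2022) proposed cross-validation metric learning (CVML) for this model. Their Proposition 1 states that the minimized criterion is asymptotically the same at all ranks $r_0\le r\le p$, which motivates their estimate of $r_0$. Their theory keeps $p$ fixed, while their simulations favor CVML most when $p$ is large. This raises the question of how fast $p$ may grow.

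The closest result that we know of is the oracle inequality of Conn and Li (2019) for $K$-fold cross-validation with bounded data and a bounded set of metrics. Its remainder is at least of order $p^2\log n/n$. Counting sign patterns of polynomials (Warren, 1968) leads to the same complexity, $pr\log n$ at rank $r$. Verma and Branson (2015) and Jain et al. (2017) obtained sample complexity bounds for Lipschitz losses under norm constraints on the metric. Such constraints exclude the arbitrarily small bandwidths available to CVML. Bickel et al. (2018) and Montanari and Zhou (2022) described spurious structure in projections of Gaussian data, but for a fixed rank. None of these results locates the point at which a leave-one-out criterion over metrics of large rank breaks down.

In this paper, we locate that point for the Gaussian design, errors and kernel used in Example 3.1 of Dai et al. (2022). For ranks with $r/\log n\to\infty$, the sample size has to be compared with
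$$\Gamma=pr\log\Lambda,\qquad \Lambda=(p/r)\log n.\tag{1.2}$$
At full rank, $\Gamma=p^2\log\log n$. Cross-validation thus remains valid beyond the range given by parameter counting. On the other hand, a metric with only $o(n)$ free entries can drive the leave-one-out error to zero.

Section 2 states the results, Section 3 gives examples, and Section 4 discusses their scope. The assumptions are listed in the Appendix, and all proofs are in the Supplementary Material that follows it.

## 2. Cross-validation metric learning in growing dimension

Let $(Y_i,\mathbf X_i)$, $i=1,\dots,n$, be independent observations from (1.1), and write $f(\mathbf x)=g(\mathbf L_0^\top\mathbf x)$. Both $p$ and $r\le p$ may depend on $n$. Let $\mathbb S_r$ be the set of positive semi-definite $p\times p$ matrices of rank at most $r$. For $\mathbf M\in\mathbb S_r$, put $W_{ii}(\mathbf M)=0$ and
$$W_{ij}(\mathbf M)=\frac{\exp\{-d^2_{\mathbf M}(\mathbf X_i,\mathbf X_j)/2\}}{\sum_{l\ne i}\exp\{-d^2_{\mathbf M}(\mathbf X_i,\mathbf X_l)/2\}},\qquad j\neq i.$$
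The leave-one-out fitted values are $\hat f^{(-i)}(\mathbf X_i)=\sum_jW_{ij}(\mathbf M)Y_j$. The criterion and the average squared error are
$$\mathrm{CM}_n(\mathbf M)=\frac1n\sum_{i}\{\hat f^{(-i)}(\mathbf X_i)-Y_i\}^2,\qquad \mathrm{ASE}_n(\mathbf M)=\frac1n\sum_{i}\{\hat f^{(-i)}(\mathbf X_i)-f(\mathbf X_i)\}^2.$$
Set $\mathrm{CM}_n^*(r)=\inf_{\mathbb S_r}\mathrm{CM}_n$ and $\sigma^2=E\epsilon^2$. The infimum need not be attained, so $\hat{\mathbf M}_r$ denotes any element of $\mathbb S_r$ that attains it up to $o_p(1)$.

### 2.1. Locating the threshold

**Theorem 1** (Uniform accuracy)**.** *Assume (A1)–(A3) in the Appendix, $r\ge r_0$ and $\Gamma/n\to0$. Then*
$$\sup_{\mathbf M\in\mathbb S_r}\frac{|\mathrm{CM}_n(\mathbf M)-\sigma^2-\mathrm{ASE}_n(\mathbf M)|}{1+\mathrm{ASE}_n(\mathbf M)}\to0\tag{2.1}$$
*in probability. Moreover, $\mathrm{CM}_n^*(r)\to\sigma^2$ and $\mathrm{ASE}_n(\hat{\mathbf M}_r)\to0$ in probability.*

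The next theorem shows that the growth condition cannot be weakened at large ranks, whatever the link function.

**Theorem 2** (Overfitting)**.** *Assume (A1)–(A3), $r/\log n\to\infty$ and $\Gamma/n\to\kappa\in(0,\infty]$.*

*(i) If $\kappa<\infty$, then, with probability tending to one,*
$$c\,e^{-C\kappa}\le \mathrm{CM}_n^*(r)/\sigma^2\le1-c\min(\kappa,1),$$
*where $c>0$ is universal and $C$ depends only on the growth exponent of $g$.*

*(ii) If $\kappa=\infty$, then $\mathrm{CM}_n^*(r)\to0$ in probability.*

*In both cases, $\mathrm{ASE}_n(\hat{\mathbf M}_r)$ exceeds a positive constant with probability tending to one.*

Theorem 1 and the left inequality in Theorem 2(i) follow from a bound on the number of essentially different smoothers.

**Proposition 1** (Entropy of the smoothers)**.** *Assume (A1) and $\Gamma=O(n)$, and fix $a>0$. With probability tending to one, there is a family $\mathcal W$, depending only on the predictors, of nonnegative matrices with zero diagonal and row sums at most one, such that*

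*(i) $\log|\mathcal W|\le C_a\Gamma+o(n)$;*

*(ii) for every $\mathbf M\in\mathbb S_r$, some $\mathbf W'\in\mathcal W$ satisfies $\sum_j|W_{ij}(\mathbf M)-W'_{ij}|\le(\log n)^{-a}$ for all but $o(n)$ indices $i$.*

*The $o(n)$ terms are nonrandom and do not depend on $\mathbf M$.*

**Remark 1.** Parameter counting spends about $\log n$ bits on each parameter. We show that, for every metric, only $2r/\log n$ directions need this precision. Relative to the remaining directions, almost every observation selects its nearest neighbor with a margin of order $\Lambda^{-9}$. The other parameters then need only $O(\log\Lambda)$ bits each. The margin is a consequence of the Gaussian design and is not assumed.

**Remark 2.** For Theorem 2, we construct a metric under which every nearest neighbor belongs to a chosen set of $O(p)$ observations. These act as prototypes of a linear classifier whose coefficients we are free to select. This is a deliberate use of the hub phenomenon described by Radovanović et al. (2010). When $p/r$ is large, the prototypes cut each direction into many slices, which gives the factor $\log(p/r)$. When $r$ is close to $p$, we use the fact that the largest of $G$ Gaussian scores leads the next by only about $(\log G)^{-1/2}$. This gives the factor $\log\log n$.

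### 2.2. Comparing ranks

The two theorems identify the exact range of $p$ in which the conclusion of Proposition 1(ii) of Dai et al. (2022) holds in our setting.

**Corollary 1** (Flatness in the rank)**.** *Assume (A1)–(A3) and $p\log n=o(n)$, and let*
$$R_n=\min_{r_0\le r\le p}\mathrm{CM}_n^*(r)/\mathrm{CM}_n^*(r_0).$$
*Then $R_n\to1$ in probability if and only if $p^2\log\log n/n\to0$. Also, $R_n\to0$ in probability if and only if $p^2\log\log n/n\to\infty$.*

## 3. Examples

The following statements apply to Models 1 and 2 of Dai et al. (2022), and also to pure noise.

**Example 3.1.** Let $r=p$ and $p^2\sim n/(\log\log n)^2$. Then $p^2\log n/n\to\infty$, so parameter counting gives no information. By Theorem 1, the fitted values are nevertheless consistent.

**Example 3.2.** Let $r=p$ and $p^2\sim n/(\log\log n)^{1/2}$. The number of observations per parameter diverges, yet the minimal leave-one-out error tends to zero.

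**Example 3.3.** Let $r=\lceil p^{\alpha}\rceil$ with $0<\alpha<1$. The transition occurs at $pr\log n\asymp n$. At these ranks, parameter counting cannot be improved.

## 4. Discussion

In the Gaussian setting, $\Gamma$ is the effective number of parameters of CVML whenever $r/\log n\to\infty$. For $r=O(\log n)$, Theorem 1 still applies, but we do not claim that its condition is necessary.

The results concern the global infimum and the leave-one-out fitted values. They do not describe the risk at a new predictor value or the output of a gradient algorithm. The metrics that we construct have a very large norm, so a penalty may move the threshold. A sequential rule for selecting the rank may also stop before it reaches the ranks that overfit. The exact limit for $0<\kappa<\infty$ remains open.

## Appendix: Assumptions and remarks

(A1) [*Design.*] $\mathbf X\sim N(\mathbf 0,\mathbf I_p)$.

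(A2) [*Link function.*] The integer $r_0\geq1$ and the function $g$ are fixed, and $g$ is continuous with at most polynomial growth.

(A3) [*Errors.*] $\epsilon\sim N(0,\sigma^2)$ is independent of $\mathbf X$, and $\sigma>0$ is fixed.

The set of smoothers is invariant under invertible affine maps of $\mathbf X$, so any nondegenerate Gaussian design can be standardized to (A1). The theory of Dai et al. (2022) has fixed $p$, a bounded design, a compactly supported kernel and a boundary weight. Our conditions follow their simulations instead, and our results do not contradict theirs.

## Supplementary Material

Inequalities are understood for large $n$, and $C$ may change from line to line. We write $|\cdot|$ for the Euclidean norm or the cardinality, $\gamma$ for the standard Gaussian measure, $\bar\Phi$ for the normal tail function, and $P_V$ for the orthogonal projection onto $V$. Boldface is dropped. Besides chi-squared tail bounds and the inequalities of Hoeffding and McDiarmid, we use three standard results.

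**(F1)** Any $s$ real polynomials of degree at most $d$ in $v$ variables realize at most $(Csd)^v$ sign vectors in $\{-,0,+\}^s$ (Warren, 1968; Pollack and Roy, 1993).

**(F2)** An $a\times b$ matrix with independent centered entries bounded by one has operator norm at most $C(\sqrt a+\sqrt b)$ with probability at least $0.9$ (Vershynin, 2018, Theorem 4.4.5). For standard Gaussian entries and $a\ge b$, the least singular value is at least $\sqrt a-\sqrt b-t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek, 2001).

**(F3)** Consider two centered Gaussian vectors with unit variances and correlations $\varrho_{ij}$ and $\varrho'_{ij}$. Suppose that $|\varrho_{ij}|,|\varrho'_{ij}|\le1/4$ whenever $\varrho_{ij}\ne\varrho'_{ij}$. Their distribution functions at $u$ differ by at most $C\sum_{i<j}|\varrho_{ij}-\varrho'_{ij}|\exp\{-2(u_i^2+u_j^2)/5\}$ (Leadbetter et al., 1983, Theorem 4.2.1).

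### S1. Every metric has a margin

Throughout this section, assume that
$$\Gamma=O(n),\qquad p\ge n^{1/3},\qquad r\ge p^{2/3}.\tag{S.1}$$
Put $k=\lfloor r/\log n\rfloor$ and $\mu_0=\Lambda^{-9}$. Then $p\le n$, $\log n\le\Lambda$, $p/k\le2\Lambda$ and $k^2/(p\log n)\to\infty$.

A *pair* $(M,V)$ consists of $M\in\mathbb S_r$ and a subspace $V$ of dimension at most $2k$. Given points $x_j$, define
$$S_j(x)=x^\top Mx_j-\tfrac12x_j^\top Mx_j,\qquad\omega_{jl}=|P_{V^\perp}M(x_j-x_l)|.$$
The kernel weights at $x$ are proportional to $e^{S_j(x)}$. We say that $x$ *has margin $\mu$ over* an index set $\mathcal C$ if some $j\in\mathcal C$ satisfies
$$S_j(x)-S_l(x)\ge\mu\omega_{jl}\quad\text{for all }l\in\mathcal C.\tag{S.2}$$
Such a $j$ maximizes the score. Any other maximizer $j'$ has $\omega_{jj'}=0$, and so also satisfies (S.2). Unless stated otherwise, $x_j=X_j$.

**Lemma 1.** *With probability tending to one, $\max_j|X_j|\le2\sqrt p$ and, for every orthogonal projection $\Pi$ of rank $k$, the set*
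$$H(\Pi)=\{j:X_j^\top\Pi(X_j-X_l)<k/4\text{ for some }l\ne j\}$$
*has at most $m=Cp^2\log n/k$ elements. Here $m=o(n)$ and $m/k\le C\Lambda^3$.*

*Proof.* The norm bound is a chi-squared tail bound. The projections have a $1/p$-net in operator norm of size $e^{Cpk\log n}$. Passing to the net changes $X_j^\top\Pi(X_j-X_l)$ by at most $8\le k/4$.

Choose a partner $l(j)$ for each $j\in H(\Pi)$. A graph of out-degree at most one is 3-colorable. Hence, if $|H(\Pi)|>m$, some $J\subset H(\Pi)$ of size $\lceil m/3\rceil$ contains none of its members' partners.

Fix a net point $\Pi'$, the set $J$ and the partners, and condition on the observations outside $J$. The events $X_j^\top\Pi'(X_j-X_{l(j)})<k/2$, $j\in J$, are independent. When the partners satisfy the norm bound, each has probability at most
$$P(\chi^2_k<3k/4)+P\{N(0,4p)>k/4\}\le2e^{-k^2/(128p)}.$$
There are at most $n^{2|J|}$ choices of $J$ and its partners. The union bound is at most $\exp\{Cpk\log n-|J|k^2/(256p)\}$, which tends to zero if the constant in $m$ is large. The last two assertions follow from (S.1). ∎

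The indices in $H(\Pi)$ may be in any configuration. The next lemma handles them by combining random sampling, as in Clarkson and Shor (1989), with the great-circle argument used by Kane (2011).

**Lemma 2.** *Let $S_j(x)=w_j^\top x-a_j$, $j\in H$, be arbitrary affine functions, where $1\le|H|\le n$. There is a subspace $V_1$ of dimension at most $k$ such that, with $\omega_{jl}=|P_{V_1^\perp}(w_j-w_l)|$, the points without margin $\mu_0$ over $H$ have Gaussian measure at most*
$$C(\mu_0\log n)^{1/2}(1+|H|/k)+n^{-2}.$$

*Proof.* Sample $k$ indices uniformly with replacement, and let $S_*$ be the maximum of the sampled functions. At a fixed $x$, the $t$th largest score exceeds $S_*(x)$ with probability at most $(1-t/|H|)^k$. We may therefore fix a sample for which
$$\sum_{j\in H}\gamma(S_j>S_*)\le|H|/k.$$
Let $V_1$ be the span of the sampled $w_j$. Take independent standard Gaussian vectors $v\in V_1$ and $y,z\in V_1^\perp$, and put $x_\phi=v+y\cos\phi+z\sin\phi$. The function $S_*$ is constant on this circle.

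Let $R$ count the $j$ for which $S_j>S_*$ somewhere on the circle. If $P_{V_1^\perp}w_j=0$, then $S_j$ is constant there. Otherwise, given $v$, the event $S_j(x_0)>S_*(x_0)$ has probability $\bar\Phi(h)$ for some $h$. The probability that $j$ is counted is then
$$e^{-\max(h,0)^2/2}\le C(\log n)^{1/2}\bar\Phi(h)+n^{-2}.$$
Thus $ER\le C(\log n)^{1/2}|H|/k+1$.

For $0\le t<T=\lfloor\pi/\mu_0\rfloor$, let $A_t$ be the event that some maximizer at angle $2\mu_0t$ is not a maximizer at angle $2\mu_0(t+1)$. These events have equal probability. Almost surely, all maximizers at these angles restrict on the circle to one of $R+1$ functions, the last being $S_*$. The difference of two such functions is a sinusoid plus a constant, which passes from nonnegative to negative at most once in a period. Hence
$$\sum_t1_{A_t}\le\min\{T,(R+1)^2\}\le T^{1/2}(R+1),\qquad P(A_0)\le T^{-1/2}E(R+1).$$

Suppose that $x_0$ lacks the margin. Choose a maximizer $j$ and an index $l$ violating (S.2). Then $\omega_{jl}>0$, and we put $u=P_{V_1^\perp}(w_l-w_j)/\omega_{jl}$. Except with probability $n^{-2}$, all such unit vectors satisfy $|u^\top y|\le3(\log n)^{1/2}$. In that case,
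$$\frac{(S_l-S_j)(x_{2\mu_0})}{\omega_{jl}}>-\mu_0-6\mu_0^2(\log n)^{1/2}+\sin(2\mu_0)\,u^\top z.$$
The right side is positive if $u^\top z\ge1$, which has conditional probability $\bar\Phi(1)$. The measure in question is therefore at most $P(A_0)/\bar\Phi(1)+n^{-2}$. ∎

The remaining indices are handled by a translation argument in the spirit of Nazarov (2003).

**Lemma 3.** *On the event of Lemma 1, each $M\in\mathbb S_r$ has an associated pair $(M,V)$ and a set $H$ with $|H|\le m$ such that, for every nonempty $\mathcal C$ with $H\subset\mathcal C\subset\{1,\dots,n\}$,*
$$\gamma\{x:x\text{ lacks margin }\mu_0\text{ over }\mathcal C\}\le\delta_n:=C/\log n.\tag{S.3}$$

*Proof.* Let $\Pi$ project onto the span $V_0$ of $k$ leading eigenvectors of $M$, and let $\lambda$ be the $k$th eigenvalue. Put $H=H(\Pi)$ and $V=V_0+V_1$, where $V_1$ comes from Lemma 2, or is zero if $H$ is empty. Then $\omega_{jl}\le4\lambda\sqrt p$. If $\lambda=0$, there is nothing to prove. Otherwise, put $\tau=4\mu_0\lambda\sqrt p$, so that a score gap of $\tau$ suffices in (S.2).

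For $j\in\mathcal C\setminus H$, let $E_j$ be the set on which $j$ is the first maximizer within $\mathcal C\setminus H$ and $S_j\ge\max_{l\in\mathcal C}S_l-\tau$. These sets are disjoint. Let $E_j^\circ\subset E_j$ be the set on which $S_j$ exceeds every other score in $\mathcal C$ by at least $\tau$. With $M^+$ the pseudoinverse, the vector $b_j=8\tau k^{-1}M^+\Pi X_j$ satisfies
$$|b_j|\le128\mu_0\Lambda,\qquad b_j^\top M(X_j-X_l)\ge2\tau\quad(l\ne j).$$
Hence $E_j+b_j\subset E_j^\circ$. Translation by $b_j$ multiplies the Gaussian density by $\exp(-b_j^\top x-|b_j|^2/2)$. Also, $b_j^\top x\le2|b_j|(\log n)^{1/2}$ outside a set of measure $n^{-2}$. It follows that
$$\sum_j\gamma(E_j\setminus E_j^\circ)\le C\mu_0\Lambda(\log n)^{1/2}+n^{-1}.$$

Points of $E_j^\circ$ have the margin. At a point outside all the $E_j$, each index of $\mathcal C\setminus H$ trails the maximum by more than $\tau$, so a margin over $H$ gives a margin over $\mathcal C$. By Lemma 2, the margin over $H$ fails on a set of measure at most $C\Lambda^{-4}\Lambda^3+n^{-2}$. ∎

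To transfer (S.3) to the sample, we discretize the pairs. Write $\Delta_{ijl}=S_j(x_i)-S_l(x_i)$. The proof uses a volumetric spanner (Hazan and Karnin, 2016), obtained by the exchange argument of Bhaskara et al. (2023). It also uses randomized rounding, as in the margin bounds of Grønlund et al. (2020).

**Lemma 4.** *Fix $a>0$, and let $\Lambda^{-a}\le\beta\le\mu/2\le1$. Take at most $n^2$ points $x_i$ of norm at most $2\sqrt p$. One can attach to each pair $(M,V)$ numbers $\Delta'_{ijl}$ and $\omega'_{jl}$ with*
$$|\Delta'_{ijl}-\Delta_{ijl}|\le\beta\omega_{jl},\qquad\omega_{jl}/2\le\omega'_{jl}\le2\omega_{jl},\tag{S.4}$$
*and divide the pairs into at most $e^{C_a\Gamma}$ classes, so that the class decides all the inequalities $\Delta'_{ijl}\ge3\mu\omega'_{jl}$ and $\Delta'_{ijl}\ge t/n$, $t=0,\dots,n^2$. By (S.4),*
$$\Delta_{ijl}\ge8\mu\omega_{jl}\ \Longrightarrow\ \Delta'_{ijl}\ge3\mu\omega'_{jl}\ \Longrightarrow\ \Delta_{ijl}\ge\mu\omega_{jl}.\tag{S.5}$$

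*Proof.* For $e=(j,l)$, put $d_e=x_j-x_l$ and $z_{ie}=x_i-(x_j+x_l)/2$. Then $\Delta_{ie}=z_{ie}^\top Md_e$ and $|z_{ie}|\le4\sqrt p$. Write $P_VM=F_1F_2^\top$ with $p\times2k$ factors. Write $P_{V^\perp}M=UB$, where $U$ is $p\times r$ with orthonormal columns. Thus $\omega_e=|Bd_e|$.

*Step 1: coordinates adapted to the scales $\omega_e$.* Let $K$ be the span of the $d_e$ with $\omega_e=0$. Let $\bar d_e\in\mathbb R^{p'}$ represent $d_e$ in $\mathrm{span}\{d_e\}/K$, in a basis determined by $K$, and let $\bar B$ be the map induced by $B$. Then $\bar d_e=0$ exactly when $\omega_e=0$. If $p'=0$, the terms involving $D$ below are taken to be zero.

Choose $2p'$ of the vectors $\bar d_e/\omega_e$, with repetition allowed, as the columns of a matrix $D$ that maximizes $\det\Sigma$, where $\Sigma=DD^\top$. Some column $u$ has $u^\top\Sigma^{-1}u\le1/2$. Replacing it by another candidate $v$ multiplies the determinant by
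$$(1-u^\top\Sigma^{-1}u)(1+v^\top\Sigma^{-1}v)+(u^\top\Sigma^{-1}v)^2\le1.$$
Hence $v^\top\Sigma^{-1}v\le1$. Put $A=\bar BD$, which has unit columns. For $\omega_e>0$, put $\alpha_e=D^\top\Sigma^{-1}\bar d_e/\omega_e$. Then
$$Bd_e=\omega_eA\alpha_e,\qquad|\alpha_e|\le1,\qquad|A\alpha_e|=1.$$

*Step 2: rounding.* Round the entries of $U$ and $A$, independently and without bias, to adjacent multiples of $\theta/\sqrt p$. Here $\theta=c_1\beta(\log n)^{-1/2}$, with $c_1$ a small constant. Call the results $U'$ and $A'$. By (F2), both errors have operator norm at most $C\theta$ with probability at least $0.8$. Moreover,
$$z_{ie}^\top(U'A'-UA)\alpha_e=z_{ie}^\top(U'-U)A\alpha_e+(U'^\top z_{ie})^\top(A'-A)\alpha_e.$$
Apply Hoeffding's inequality to each term, conditionally on $U'$ for the second. With positive probability, the norm bounds hold and all of these at most $n^6$ quantities are bounded by $C\theta(\log n)^{1/2}\le\beta$. For such a rounding, (S.4) holds with
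$$\Delta'_{ie}=z_{ie}^\top(F_1F_2^\top d_e+U'A'D^\top\Sigma^{-1}\bar d_e),\qquad\omega'_e=|A'D^\top\Sigma^{-1}\bar d_e|.$$

*Step 3: counting.* The space $K$ and the columns of $D$, up to scale, are specified by at most $3p$ indices $e$. This gives $e^{Cp\log n}$ choices. A ball of radius $t\sqrt v$ in $\mathbb R^v$ contains at most $\{C(1+t)\}^v$ integer points. Since $\|U\|_F^2=r$ and $\|A\|_F^2\le2p$, there are at most $\{C(p/r)^{1/2}/\theta\}^{3pr}\le e^{C_a\Gamma}$ choices of $(U',A')$.

Once these choices are fixed, at most $4pk+2p$ real parameters remain: $F_1$, $F_2$ and the column scales of $D$. After multiplication by $(\det\Sigma)^2$, the quantities $\Delta'_{ie}-t/n$ and $\Delta_{ie}'^2-9\mu^2\omega_e'^2$ are polynomials of degree $O(p)$ in these parameters. By (F1), they have at most $e^{Cpk\log n}\le e^{Cpr}$ sign vectors. A class consists of the discrete choices together with the sign vector. ∎

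**Lemma 5.** *With probability tending to one, for every $M\in\mathbb S_r$ and its subspace $V$ from Lemma 3, all but $o(n)$ of the points $X_i$ have margin $\mu_0/8$ over $\{1,\dots,n\}\setminus\{i\}$.*

*Proof.* We use double sampling (Vapnik and Chervonenkis, 1971) with a large second sample. Put $u=\lceil n(\log\log n)^{-1/2}\rceil$ and fix $\mathcal C$. Let $\mathcal E_{\mathcal C}$ be the event that $\max_i|X_i|\le2\sqrt p$ and that, for some pair satisfying (S.3), at least $u$ of the $X_i$ with $i\notin\mathcal C$ lack margin $\mu_0/8$ over $\mathcal C$.

Add independent Gaussian points until there are $N=\lceil n/\delta_n\rceil$ points outside $\mathcal C$. On $\mathcal E_{\mathcal C}$, fix such a pair. By Markov's inequality, with conditional probability at least $1/3$, the new points satisfy the norm bound and at most $4n$ of them lack margin $\mu_0$.

Apply Lemma 4 with $\mu=\mu_0/8$ and $\beta=\mu/2$. By (S.5), the class of the pair determines a subset of the $N$ points that contains those without margin $\mu_0/8$ and is contained in those without margin $\mu_0$. This subset has at most $5n$ elements and includes $u$ original points. Under a random permutation of the $N$ points, a given set of at most $5n$ points occupies $u$ of the original positions with probability at most $2^n(5n/N)^u$. By exchangeability,
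$$P(\mathcal E_{\mathcal C})\le3e^{C\Gamma}2^n(5\delta_n)^u.$$
Since $\Gamma=O(n)$ and $u\log(1/\delta_n)/n\to\infty$, the sum over all $2^n$ sets $\mathcal C$ tends to zero.

Now suppose that, for some $M$, at least $8u$ indices $i\notin H$ lack the stated margin. For each of them, choose a maximizer $j\ne i$ and an index $l\ne i$ violating (S.2). Form $\mathcal C$ from $H$ by adding each other index independently with probability $1/2$. With probability at least $1/8$, we have $i\notin\mathcal C$ and $j,l\in\mathcal C$. In that case $X_i$ lacks the margin over $\mathcal C$, by the observation following (S.2). Thus some $\mathcal E_{\mathcal C}$ occurs. With probability tending to one, there are therefore at most $m+8u=o(n)$ exceptions. ∎

### S2. Proof of Proposition 1

First assume (S.1). Apply Lemma 4 to the sample with $\mu=\mu_0/64$ and $\beta=\mu\Lambda^{-a-2}$. For each class, define a matrix $W'$ row by row. If some $j\ne i$ satisfies $\Delta'_{ijl}\ge3\mu\omega'_{jl}$ for all $l\ne i$, take the first such $j$. Let row $i$ be the probability vector with
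$$W'_{il}\propto e^{-\Delta''_l},\qquad\Delta''_l=\min(n,\lfloor n\Delta'_{ijl}\rfloor/n),\qquad l\ne i.$$
If there is no such $j$, let the row be zero. By Lemma 5 and (S.5), the matrix attached to any $M$ has only $o(n)$ zero rows.

In a nonzero row, (S.4) and (S.5) give $|\Delta'_{ijl}-\Delta_{ijl}|\le(\beta/\mu)\Delta_{ijl}$. If $\Delta_{ijl}\le4\log n$, then $|\Delta''_l-\Delta_{ijl}|\le4(\beta/\mu)\log n+n^{-1}$. Otherwise, both $e^{-\Delta_{ijl}}$ and $e^{-\Delta''_l}$ are at most $Cn^{-2}$. The true weights are proportional to the numbers $e^{-\Delta_{ijl}}$, whose sum is at least one. Hence
$$\sum_l|W_{il}-W'_{il}|\le C\{(\beta/\mu)\log n+n^{-1}\}\le(\log n)^{-a}.$$

It remains to treat $p<n^{1/3}$ or $r<p^{2/3}$. In these cases, $pr\log n\le9\Gamma+n^{2/3}\log n$. Write $M=FF^\top$ with $F\in\mathbb R^{p\times r}$. By (F1), the polynomials $\Delta_{ijl}-t/n$, $0\le t\le n^2$, have at most $e^{Cpr\log n}$ sign vectors. Each sign vector identifies a maximizer $j$ in every row. The preceding construction then applies with $\Delta'=\Delta$. ∎

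### S3. Proof of Theorem 1

By (A2) and (A3), we can choose $a$ so that $(\log n)^{-a}\max_i|Y_i|\to0$ in probability. Condition on predictors for which Proposition 1 holds. Consider all $(W',B)$, where $W'\in\mathcal W$ and $B$ is a possible set of $o(n)$ exceptional rows. Their number is at most $e^{C_a\Gamma+o(n)}$. Since $\Gamma=o(n)$, this is at most $n^{-1}e^{\alpha_nn}$ for some $\alpha_n\to0$. Put $\lambda=\alpha_n^{1/2}$ and $T=\alpha_n^{-1/4}$.

Fix $(W',B)$. Let $I$ consist of the indices outside $B$ whose column sums in $W'$ are at most $T$. Then $|I^c|\le|B|+n/T=o(n)$. Write
$$e'_i=(W'Y)_i-f(X_i)=b_i+\sum_{j\in I}W'_{ij}\epsilon_j,$$
where $b_i$ does not involve the errors indexed by $I$. For $\chi\in\{0,1\}^I$, put $e_i^\chi=b_i+2\sum_{j\in I}(1-\chi_j)W'_{ij}\epsilon_j$. These variables do not involve the errors with $\chi_i=1$, so
$$E\exp\Big[\sum_{i\in I}\chi_i\{\pm2\lambda\epsilon_ie_i^\chi-2\lambda^2\sigma^2(e_i^\chi)^2\}\Big]=1.$$
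Average the exponent over uniform $\chi$, using $W'_{ii}=0$. Jensen's inequality gives
$$E\exp\Big[\pm\lambda\sum_{i\in I}\epsilon_ie'_i-\lambda^2\sigma^2\Big\{\sum_{i\in I}e_i'^2+\sum_{i,j\in I}W_{ij}'^2\epsilon_j^2\Big\}\Big]\le1.$$
The double sum is at most $T|\epsilon|^2$. By a union bound, with probability tending to one, all $(W',B)$ satisfy
$$\Big|\sum_{i\in I}\epsilon_ie'_i\Big|\le\lambda\sigma^2\Big(\sum_{i\in I}e_i'^2+T|\epsilon|^2\Big)+\lambda n.$$

Given $M$, put $e_i=\hat f^{(-i)}(X_i)-f(X_i)$ and take the corresponding $(W',B)$. On $I$, we have $e_i-e'_i=o_p(1)$ uniformly. The sum of $\epsilon_i^2$ over any $o(n)$ indices is $o_p(n)$, also uniformly. The Cauchy–Schwarz inequality and $\lambda T\to0$ now give
$$\sup_M|\epsilon^\top e|/(n+|e|^2)=o_p(1).$$
Since $n\,\mathrm{CM}_n(M)=|\epsilon-e|^2$, this proves (2.1).

The other assertions follow from (2.1) once we show that $\mathrm{CM}^*_n(r_0)\le\sigma^2+o_p(1)$. Take $M=h^{-2}L_0L_0^\top$ with $h$ fixed, and put $U=L_0^\top X$. The population smoother is
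$$g_h(u)=Eg\{(1+h^2)^{-1}u+h(1+h^2)^{-1/2}U\}.$$
For $|u|\le(\log n)^{1/4}$, the expected kernel value is at least $n^{-o(1)}$. Apply Chebyshev's inequality to the numerator and denominator of the fit. It gives $|\hat f^{(-i)}(X_i)-g_h(U_i)|\le n^{-1/5}$, apart from a fraction of indices with expectation $O(e^{-\sqrt{\log n}/3})$. Those indices contribute $o_p(1)$ to the criterion, by the bound on $\max_i|Y_i|$. Hence
$$\mathrm{CM}_n(M)\le\sigma^2+E\{g(U)-g_h(U)\}^2+o_p(1).$$
Let $h\to0$ and use dominated convergence. ∎

### S4. Fitting the errors with linear scores

Fix an integer $Q\ge2$ and $\rho\in(0,1]$. Divide the line into intervals $I_1,\dots,I_Q$ of equal probability under the error law. Put
$$z_a=\rho E(\epsilon\mid\epsilon\in I_a),\qquad D=\sigma^2-Q^{-1}\sum_az_a^2.$$
For $Q=2$, we have $D=\sigma^2(1-2\rho^2/\pi)$. For $\rho=1$, we have $D\to0$ as $Q\to\infty$.

The next proof uses a planted model, as in Achlioptas and Coja-Oghlan (2008), and strengthens a second-moment bound by concentration, as in Frieze (1990). Its second case is the independence regime of Hüsler and Reiss (1989).

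**Lemma 6.** *Suppose that $p=o(n)$, $r\to\infty$, $\Gamma/n\to\kappa\in(0,\infty]$ and $\rho^2Q<c_0\kappa$, where $c_0>0$ is a suitable universal constant. Let $n'/n\to\alpha\in(0,1]$. Let $x_1,\dots,x_{n'}$ be independent standard Gaussian vectors of dimension at least $0.8p$, independent of the errors.*

*There are at most $\alpha p/10$ labels $a(j)\in\{1,\dots,Q\}$, determined by $(n,p,r,\alpha,Q)$, and data-dependent vectors $w_j$ spanning at most $\alpha r/3$ dimensions, such that $w_j^\top x_i$ has a unique maximizer $j_i$ for every $i$ and*
$$\frac1{n'}\sum_{i\le n'}(\epsilon_i-z_{a(j_i)})^2\le D+o_p(1).$$

*Proof.* Since $\kappa>0$, we have $p\ge n^{1/3}$. Let $G$ be the largest multiple of $Q$ not exceeding $\alpha r/10$, and let $d=\lceil p/2\rceil$. From $x$, take disjoint coordinates $\zeta_0,\dots,\zeta_G\in\mathbb R$ and $\xi\in\mathbb R^d$.

A *code* $\nu$ is a $d\times G$ matrix with unit columns $\nu_t$ and $\|\nu^\top\nu\|_F^2\le4G$. For independent uniform columns, $E\|\nu^\top\nu\|_F^2\le2G$, so the last condition has probability at least $1/2$. We give the codes the resulting conditional law. Two codes *agree at $t$* if $1-(\nu_t^\top\nu'_t)^2<\delta^2$, with $\delta$ chosen below. Let $\varphi$ be the fraction of indices at which they agree.

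We first construct labelings $\psi_\nu(x)\in\{1,\dots,Q\}$ such that, uniformly over codes, $\psi_\nu(x)$ is asymptotically uniform and
$$P\{\psi_\nu(x)=\psi_{\nu'}(x)\}\le Q^{-1}+2\varphi+o(1).\tag{S.6}$$

*Case 1: $p/r\ge\log n$.* Put $q=\lceil(p/r)^{1/3}\rceil$ and $\delta=q^{-1/2}$. Let $t\in\{1,\dots,G\}$ maximize $\zeta_t$, and let $s$ be the integer in $[-q^2,q^2]$ nearest to $q\nu_t^\top\xi/|\zeta_0|$. Define $\psi_\nu(x)=s\bmod Q$. On a finite sample without ties, and for large $\Theta$, this is the label of the largest of the linear forms
$$\Theta\zeta_t+s\nu_t^\top\xi\pm\{q^3-s^2/(2q)\}\zeta_0,\qquad1\le t\le G,\quad|s|\le q^2.$$
There are $o(p)$ forms, and they span at most $2G+1$ dimensions.

The truncation at $\pm q^2$ matters with probability $o(1)$. Suppose that the codes do not agree at the selected $t$. Given the $\zeta$'s and $\nu_t^\top\xi$, the variable $q\nu_t'^\top\xi/|\zeta_0|$ is then normal with standard deviation at least $q^{1/2}/|\zeta_0|$. Its nearest integer is therefore asymptotically uniform modulo $Q$. The same argument applies to a single label. Since $t$ is uniform, (S.6) follows.

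*Case 2: $p/r<\log n$.* Here $\log G\asymp\log n$. Put $\delta=(\log n)^{-1/4}$. Let $\psi_\nu(x)$ be the index, modulo $Q$, of the largest of the $G$ forms
$$Z_t=(\sqrt3\,\zeta_t+\nu_t^\top\xi)/2.$$
Define $Z'_t$ from $\nu'$ in the same way. Let $Z''_t$ be a fresh independent standard normal variable where the codes agree, and let $Z''_t=Z'_t$ elsewhere.

Correlations between variables with different indices $t$ are at most $1/4$ in absolute value. Their squares sum to $O(G)$, since $\|\nu^\top\nu'\|_F^2\le\|\nu^\top\nu\|_F\|\nu'^\top\nu'\|_F$. Their absolute values thus sum to $O(G^{3/2})$. Consider thresholds $u$ with $\bar\Phi(u)\asymp1/G$. By (F3), setting these correlations to zero changes the distribution function of $(Z,Z'')$, or of $Z'$, at such thresholds by at most $G^{3/2-8/5+o(1)}=o(1)$.

The correlation $\varrho_t$ of $Z_t$ and $Z''_t$ lies in $[0,1-\delta^2/8]$. Hence
$$P(Z_t>u,Z''_t>u)\le\bar\Phi\big[u\{2/(1+\varrho_t)\}^{1/2}\big]\le\bar\Phi(u)e^{-u^2\delta^2/32}=o(1/G).$$
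Now take finitely many disjoint groups of coordinates of $(Z,Z'')$, or of $Z'$, whose sizes divided by $G$ converge. The two estimates show that the variables $G\bar\Phi(\text{group maximum})$ converge jointly to independent exponential variables, whose rates are the limiting relative sizes.

In particular, the labels of the maxima of $Z$ and $Z''$ are asymptotically independent and uniform. Each of $Z'$ and $Z''$ attains its maximum at an agreeing index with probability $\varphi+o(1)$. If neither does, their maximizers coincide. This proves (S.6). Uniformity over codes follows by passing to subsequences along which $\varphi$ converges.

*The second moment.* In both cases, $\log(1/\delta)\ge(\log\Lambda)/12$. Put $\ell(e,a)=1-\rho+\rho Q1(e\in I_a)$. In the planted model, draw a code $\nu$, and give $\epsilon_i$ the conditional density $\ell\{\cdot,\psi_\nu(x_i)\}$ relative to the true error law. The likelihood ratio of the planted sample to the true sample is
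$$\mathcal L=E_\nu\prod_{i\le n'}\ell\{\epsilon_i,\psi_\nu(x_i)\}.$$
We have $E\{\ell(\epsilon,a)\ell(\epsilon,a')\}=1+\rho^2\{Q1(a=a')-1\}$. Two independent uniform columns agree with probability at most $\delta^{d-1}$, because $1-(\nu_t^\top\nu_t')^2$ has the $\mathrm{Beta}\{(d-1)/2,1/2\}$ law. By (S.6),
$$E\mathcal L^2\le e^{o(n)}E_{\nu,\nu'}e^{2n'\rho^2Q\varphi}\le4e^{o(n)}\big(1+\delta^{d-1}e^{2n'\rho^2Q/G}\big)^G.$$
Now $G(d-1)\log(1/\delta)\ge\alpha\Gamma/250$. With $c_0=1/500$, the last factor is at most $2^G=e^{o(n)}$. Thus $E\mathcal L^2\le e^{o(n)}$.

*Concentration.* Fix $K,\eta>0$. Let $\mathcal T$ be the infimum, over a fixed countable dense set of codes, of
$$\frac1{n'}\sum_i\min\{(\epsilon_i-z_{\psi_\nu(x_i)})^2,K\}.$$
Almost surely, neither these codes nor the planted code produce ties. The labels are then locally constant around the planted code. Under the planted law, the expected untruncated loss of that code is $D+o(1)$. So the event $\mathcal T\le D+\eta$ has planted probability tending to one. By the Cauchy–Schwarz inequality, its true probability is at least $e^{-o(n)}$.

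One observation changes $\mathcal T$ by at most $K/n'$. McDiarmid's inequality therefore gives $E\mathcal T\le D+\eta+o(1)$ and $\mathcal T-E\mathcal T=o_p(1)$. Removing the truncation costs at most the sample mean of $\{(|\epsilon_i|+\max_a|z_a|)^2-K\}_+$. Let $K\to\infty$ and $\eta\to0$. ∎

### S5. Proofs of Theorem 2 and Corollary 1

*The upper bounds in Theorem 2.* We may assume that $p=o(n)$. This is automatic if $\kappa<\infty$. If $\kappa=\infty$, restrict the metrics to a subspace of dimension $p'=\min(p,\lceil n/\log n\rceil)$ containing the columns of $L_0$, and replace $r$ by $\min(r,p')$. The hypotheses are preserved.

Fix $Q$ and $\rho$ with $\rho^2Q<c_0\kappa$. We show that
$$\mathrm{CM}_n^*(r)\le D+o_p(1).\tag{S.7}$$
Taking $Q=2$ and $\rho^2=\min(1,c_0\kappa/3)$ then gives the right inequality in (i). Taking $\rho=1$ and letting $Q\to\infty$ gives (ii).

After a rotation, write $X_i=(U_i,X_i^\circ)$ with $U_i=L_0^\top X_i$. Given $\eta>0$, choose a finite grid $\{u_b\}\subset\mathbb R^{r_0}$ and numbers $\bar g_b$ such that $E\{g(U)-\bar g_{b(U)}\}^2\le\eta^2$, where $b(u)$ indexes the nearest grid point. Put $\alpha_b=P\{b(U)=b\}$.

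*Step 1: prototypes.* For each $b$, take the list of labels in Lemma 6 with $\alpha=\alpha_b$. To each entry, with label $a$, assign a distinct observation $j\le n_1=\lceil(np)^{1/2}\rceil$ for which $(U_j,Y_j)$ is within $\eta_n$ of $(u_b,\bar g_b+z_a)$. Every neighborhood of these finitely many targets has positive probability, and $n_1/p\to\infty$. The assignment is therefore possible with probability tending to one, provided that $\eta_n\to0$ slowly. It uses only the $(U_j,Y_j)$.

Let $J$ be the set of these prototypes, so that $|J|\le p/10$, and let $b_j$ be the cell assigned to $j$. Let $K$ be the span of the $X_j^\circ$, $j\in J$, and let $v_j\in K$ be the dual basis. For $i\notin J$, the coordinates $x_i$ of $X_i^\circ$ in $K^\perp$ are independent standard Gaussian vectors of dimension at least $0.8p$.

Condition on the first $n_1$ observations and all the $U_i$. For each $b$, apply Lemma 6 to the observations with $i>n_1$ and $b(U_i)=b$. This gives vectors $w_j\in K^\perp$, $j\in J$, whose span $E$ has dimension at most $r/3$.

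*Step 2: three metrics.* Let $M_1$ project onto the first $s=\lfloor r/3\rfloor$ coordinates of $K^\perp$. It sends every prototype to zero. Since $s/\log n\to\infty$, with probability tending to one, all distinct $i,l\notin J$ satisfy
$$|M_1X_i|^2<1.5s<|M_1(X_i-X_l)|^2.$$
Thus the $M_1$-nearest neighbors of any observation $i$ are exactly the members of $J\setminus\{i\}$.

Let $M_2$ be the metric induced by the linear map
$$\tilde U(u,x^\circ)=u+\sum_{j\in J}(u_{b_j}-U_j)\,v_j^\top x^\circ.$$
It sends prototype $j$ exactly to $u_{b_j}$. By (F2), with probability tending to one, the matrix with columns $v_j$ has operator norm at most $2/\sqrt p$. For $i>n_1$, the conditional mean of $|\tilde U(X_i)-U_i|^2$ is then at most $4|J|\eta_n^2/p\to0$. Hence $\tilde U(X_i)$ lies in the interior of the cell of $U_i$ for all but $o_p(n)$ indices.

Let $M_3$ be the metric induced by the linear map
$$\Psi(u,x^\circ)=P_Ex^\circ+t^{-1}\sum_{j\in J}w_j\,v_j^\top x^\circ.$$
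It sends prototype $j$ to $w_j/t$. For the given sample, as $t\to\infty$,
$$|\Psi(X_i)-\Psi(X_j)|^2=|\Psi(X_i)|^2-2t^{-1}w_j^\top X_i^\circ+O(t^{-2}).$$
Fix $t$ so large that, for all $i>n_1$, the $M_3$-nearest prototype assigned to cell $b(U_i)$ is the maximizer $j_i$ of Lemma 6.

*Step 3: combining the metrics.* Put $M=t_0(t_1M_1+t_2M_2+M_3)$. Its rank is at most $2r/3+r_0\le r$. Choose $t_2$ large and then $t_1$ large, so that nearest neighbors are decided first by $M_1$, then by $M_2$, and then by $M_3$. As $t_0\to\infty$, the kernel weights concentrate on the nearest neighbors.

All limiting fitted values are averages of prototype responses, and so are bounded. For all but $o_p(n)$ indices, the limiting residual is
$$\{g(U_i)-\bar g_{b(U_i)}\}+\{\epsilon_i-z_{a(j_i)}\}+O(\eta_n).$$
The other indices contribute $o_p(1)$ to the criterion, since $EY^2<\infty$. Hence $\mathrm{CM}_n^*(r)\le(D^{1/2}+\eta)^2+o_p(1)$. Letting $\eta\to0$ proves (S.7).

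The assertion about $\mathrm{ASE}_n$ follows from $\mathrm{ASE}_n^{1/2}\ge n^{-1/2}|\epsilon|-\mathrm{CM}_n^{1/2}$.

*The lower bound in Theorem 2(i).* Consider the pairs $(W',B)$ of Section S3, of which there are now at most $e^{C_a\kappa n+o(n)}$. Fix one and put $I=B^c$. The $I\times I$ block of the identity minus $W'$ has trace $|I|$ and squared Frobenius norm at most $2|I|$. Its singular values sum to at least $|I|$. By the Cauchy–Schwarz inequality, at least $|I|/8\ge n/16$ of them are at least $1/2$.

Condition on the predictors and on the errors indexed by $B$. A shift cannot increase the probability of a centered ball under a centered Gaussian law. So, for $64et<1$,
$$P\Big[\sum_{i\in I}\{Y_i-(W'Y)_i\}^2\le t\sigma^2n\Big]\le P(\chi^2_{\lceil n/16\rceil}\le4tn)\le(64et)^{n/32}.$$
With $t=e^{-32C_a\kappa}/(128e)$, the union bound tends to zero. Outside $B$, the fitted values from $W(M)$ and $W'$ differ by $o_p(1)$ uniformly. Hence $\mathrm{CM}_n^*(r)\ge t\sigma^2-o_p(1)$. ∎

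*Proof of Corollary 1.* At rank $r_0$, the condition $p\log n=o(n)$ gives $\Gamma=o(n)$, so $\mathrm{CM}_n^*(r_0)\to\sigma^2$. The minimum defining $R_n$ is attained at $r=p$, where $\Gamma=p^2\log\log n$. Pass to a subsequence along which $\Gamma/n$ converges in $[0,\infty]$. If the limit is zero, apply Theorem 1. Otherwise $p/\log n\to\infty$, and Theorem 2 applies. ∎
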